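# MCMC using an Approximation: a Short Proof of the Christen–Fox Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delayed acceptance screens Metropolis–Hastings proposals with a cheap, possibly state-dependent, approximation to the target density $f(\cdot)$. Suppose that the approximation is positive wherever the proposal density is. The main theorem of Christen and Fox (2005) states that, for a reversible proposal, the resulting chain preserves $f(\cdot)$ and inherits irreducibility and positive holding probabilities (strong aperiodicity) from the standard Metropolis–Hastings chain. We give a short, self-contained proof in which both inherited properties are read off one inequality between the two kernels. For chains started where $f>0$, reversibility of the proposal is not needed.

**Keywords:** MCMC, delayed acceptance, irreducibility, aperiodicity.

## 1 Introduction

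When a target density $f(\cdot)$ is expensive to evaluate, a Metropolis–Hastings sampler can spend most of its time on proposals that it then discards. The delayed acceptance algorithm of Christen and Fox (2005) first tests each proposal against an approximation $f^*_x(\cdot)$, which may depend on the current state $x$, and evaluates $f(\cdot)$ only for those that pass. Their Theorem 1 supplies the three properties on which the use of the algorithm rests: invariance, irreducibility and aperiodicity.

The original proof treats the last two separately. For irreducibility it selects a path of the standard chain, removes repeated states, and checks each remaining step in both directions. On a continuous space a further argument is then needed, since a single path has probability zero. For aperiodicity it splits into two cases, according to whether the standard chain stays put by rejecting or by proposing its current state.

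Later treatments known to us prove only part of the theorem or follow the same plan. Banterle et al. (2015) give a short proof of detailed balance for factorized acceptance ratios. Lykkegaard et al. (2022) prove detailed balance for multilevel extensions, and refer to Christen and Fox for irreducibility and aperiodicity. Lee et al. (2025) adapt the theorem to auxiliary variable samplers and keep the two cases.

Here both arguments are replaced by the inequality
$$K(x,dy)\ \ge\ w(x,y)\,K_q(x,dy),\qquad w>0,\quad w(x,x)=1,$$
where $K$ is the delayed acceptance kernel and $K_q$ the standard one. It holds on $\{f>0\}$ whenever the approximation is positive at all possible proposals. Its diagonal transfers aperiodicity and its iterates transfer irreducibility.

Section 2 sets out the algorithm and the origin of the ideas used. Section 3 contains the proof, followed by a short proof of Christen and Fox's second theorem. Section 4 examines the aperiodicity statement in an example, and Section 5 is a brief discussion.

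## 2 The algorithm and its kernel

Densities are taken with respect to a $\sigma$-finite measure $dy$, such as Lebesgue or counting measure. Singletons are measurable and all functions are jointly measurable. The target satisfies $0<\int f(y)\,dy<\infty$, the proposal density is $q(y\mid x)$, and $f^*_x(y)\ge 0$. As usual, $\min\{1,b/a\}$ is read as $1$ when $a=0$.

**Algorithm 1** (Christen and Fox, 2005)

1. *From the current state $x$, draw $y$ with density $q(\cdot\mid x)$.*
2. *Continue to step 3 with probability*
$$g(x,y)=\min\left\{1,\frac{f^*_x(y)\,q(x\mid y)}{f^*_x(x)\,q(y\mid x)}\right\},$$
*and otherwise stay at $x$.*
3. *Move to $y$ with probability*
$$\rho(x,y)=\min\left\{1,\frac{f(y)\,q(x\mid y)\,g(y,x)}{f(x)\,q(y\mid x)\,g(x,y)}\right\},$$
*and otherwise stay at $x$.*

The densities of accepted proposals in Algorithm 1 and in the standard Metropolis–Hastings algorithm are, respectively,
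$$k(x,y)=q(y\mid x)\,g(x,y)\,\rho(x,y),\qquad k_q(x,y)=q(y\mid x)\min\left\{1,\frac{f(y)\,q(x\mid y)}{f(x)\,q(y\mid x)}\right\}.$$
With $s(x)=1-\int k(x,y)\,dy$ and $s_q(x)=1-\int k_q(x,y)\,dy$, the transition kernels are
$$K(x,dy)=k(x,y)\,dy+s(x)\,\delta_x(dy),\qquad K_q(x,dy)=k_q(x,y)\,dy+s_q(x)\,\delta_x(dy).\tag{1}$$

Neither chain can leave $S=\{f>0\}$. Like Christen and Fox we start the chains in $S$, and we take it as the state space. Other starting points are covered in Remark 1. A kernel $M$ is *$f$-irreducible* if, for every state $x$ and every set $A$ with $\int_A f>0$, there is an $n\ge1$ with $M^n(x,A)>0$. We call it *strongly aperiodic* if the holding probability $M(x,\{x\})$ is positive at every state. Positive holding probability is the property that the original proof addresses, and Remark 2 relates it to other definitions.

The ingredients of our proof are familiar. Describing reversible acceptance rules through a symmetric function goes back to Hastings (1970), and the maximality of the standard rule to Peskun (1973) and Tierney (1998). Christen and Fox use the fact that a move possible under $K_q$ remains possible under $K$. They also note Peskun's ordering, which they apply to asymptotic variances.

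Lower bounds for $k$ by a constant multiple of $k_q$ are used, under additional hypotheses, by Banterle et al. (2015) and Sherlock and Lee (2017) to transfer spectral gaps. The argument closest to ours is that of Andrieu and Roberts (2009, Theorem 1) for pseudo-marginal chains. They assume that the new chain has positive holding probabilities, and pass from a one-step lower bound to irreducibility by an induction on null sets.

## 3 Limiting behavior and acceptance probabilities

The following is Theorem 1 of Christen and Fox, without their hypothesis that $q$ is reversible and with the conclusion on holding probabilities sharpened to an inequality.

**Theorem 1** *Suppose that $q(y\mid x)>0$ implies $f^*_x(y)>0$. Then, on the state space $S$:*

*(a) $f$ is invariant for $K$.*

*(b) $K(x,\{x\})\ge K_q(x,\{x\})$ for every $x$. In particular, if $K_q$ is strongly aperiodic then so is $K$.*

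*(c) If $K_q$ is $f$-irreducible then so is $K$.*

**Proof:** Write $u=f(x)q(y\mid x)$ and $v=f(y)q(x\mid y)$. Since $a\min\{1,b/a\}=\min\{a,b\}$ for $a,b\ge0$,
$$f(x)k_q(x,y)=\min\{u,v\},\qquad f(x)k(x,y)=\min\{g(x,y)\,u,\ g(y,x)\,v\}.\tag{2}$$
The last expression is symmetric in $x$ and $y$, which gives (a):
$$\int f(x)K(x,A)\,dx=\int_A f(y)\left(\int k(y,x)\,dx+s(y)\right)dy=\int_A f(y)\,dy .$$

Both minima in (2) vanish unless $u,v>0$, and then the hypothesis puts $g(x,y)$ and $g(y,x)$ in $(0,1]$. Hence $w=k/k_q$, with $0/0=1$, takes values in $(0,1]$. Also $w(x,x)=1$, because $g(x,x)=1$. From $w\le1$ we get $s\ge s_q$, so by (1)
$$K(x,dy)\ \ge\ w(x,y)\,K_q(x,dy).\tag{3}$$

Evaluating (3) on $\{x\}$ gives (b). Applying it $n$ times gives
$$K^n(x,A)\ \ge\ \mathrm{E}\big[\,w(X_0,X_1)\cdots w(X_{n-1},X_n)\,\mathbf 1_A(X_n)\,\big],$$
where $(X_t)$ is the chain with kernel $K_q$ and $X_0=x$. As $w>0$, the right side is positive whenever $K_q^n(x,A)>0$. This gives (c). •

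**Remark 1** Reversibility of $q$, in the sense that $q(y\mid x)>0$ implies $q(x\mid y)>0$, matters only for starting points outside $S$. If $f(x)=0$, then $k_q(x,y)=q(y\mid x)$ and $k(x,y)=g(x,y)q(y\mid x)$, and reversibility again gives $0<w\le1$ with $w(x,x)=1$. For such $q$, inequality (3) and the theorem therefore hold on the whole space.

**Remark 2** Meyn and Tweedie (1993) define strong aperiodicity by a minorization: there are a set $B$ and a measure $\nu$ with $\nu(B)>0$ and $K(z,\cdot)\ge\nu$ for all $z\in B$. By (b), any one state with $K_q(x,\{x\})>0$ provides this, with $B=\{x\}$ and $\nu=K_q(x,\{x\})\delta_x$.

If $K_q$ is $f$-irreducible and such states have positive $f$-measure, then $K$ also has no periodic cycle. Indeed, the union of a cycle of two or more disjoint sets cannot be left, so by (c) it has full $f$-measure, and $K(x,\{x\})=0$ throughout it.

Writing acceptance probabilities as minima, as in (2), also shortens Christen and Fox's Theorem 2. They assume that $h$ below is uniformly continuous and that $g(x,y)$ or $g(y,x)$ is at most $e^{-2C|x-y|^P}$. Neither assumption is needed.

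**Theorem 2** *On a subset of a normed space, let $f(x)\propto e^{-h(x)}$ and $f^*_x(y)\propto e^{-h^*_x(y)}$, with $h$ and $h^*_x$ real-valued. Suppose that $h^*_x(x)=h(x)$ and $|h^*_x(y)-h(y)|\le C|x-y|^P$ for all $x,y$, where $C>0$ and $P\ge0$. Then $\rho(x,y)\ge e^{-C|x-y|^P}$ for all $x,y$.*

**Proof:** Put $\varepsilon=C|x-y|^P$, and take $u,v$ as above. The definition of $g$ gives $g(x,y)u=\min\{u,\ e^{h(y)-h^*_x(y)}v\}$, and similarly with $x$ and $y$ exchanged (compare Lykkegaard et al., 2022, equation 9). Therefore
$$g(y,x)\,v\ \ge\ \min\{v,e^{-\varepsilon}u\}\ =\ e^{-\varepsilon}\min\{e^{\varepsilon}v,u\}\ \ge\ e^{-\varepsilon}g(x,y)\,u .$$
The result follows, since $\rho(x,y)=\min\{1,\ g(y,x)v/(g(x,y)u)\}$. •

## 4 A Test Problem on Two Intervals

This example is not needed for the proofs. It shows that the aperiodicity statement cannot be read more strongly than we have read it.

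Take $S=(-1,0)\cup(0,1)$ with Lebesgue measure, $f(x)=|x|$ and $f^*_x\equiv1$. Let $q(\cdot\mid x)$ be uniform on the interval not containing $x$. Then $q$ is symmetric, $g\equiv1$ and $K=K_q$. Every set of positive measure can be reached within two steps, and
$$K(x,\{x\})=\int_0^{|x|}\left(1-\frac{t}{|x|}\right)dt=\frac{|x|}{2}>0 .$$
Thus all the hypotheses of Christen and Fox's theorem hold.

Nevertheless, the set $B$ of Remark 2 cannot have positive $f$-measure. By symmetry suppose that $\nu(B\cap(0,1))>0$, and take $z\in B\cap(0,1)$. Within $(0,1)$ the measure $K(z,\cdot)$ is concentrated at $z$, so $\nu(\{z\})>0$. But $K(z',\{z\})=0$ for all $z'\ne z$, so $B=\{z\}$.

Nor does holding at a single state of measure zero exclude cycles. If we instead take $f=1$, except that $f(1/2)=2$, the chain can hold at $1/2$ but from every other state it alternates between the two intervals.

Finally, the first case of the original aperiodicity argument infers that step 2 rejects with positive probability whenever the standard algorithm does. In this example step 2 never rejects, so that inference needs amending. The inequality $s\ge s_q$ avoids the issue by counting the rejections of both steps together.

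## 5 Discussion

The proof of Theorem 1 consists of identity (2) and its consequence (3), and calls on no result from Markov chain theory. The simplification comes from including the diagonal in (3). Staying put is then a transition like any other, so there is no path to select, no repeated state to remove, and no need to ask why the standard chain stays put. Discrete and continuous spaces are treated together.

The formula for $g$ enters that proof only through two facts: $g(x,x)=1$, and $g(x,y)\in(0,1]$ whenever a move can be proposed in both directions. Theorem 1 therefore holds for any screening probability with these properties. It gives no rate of convergence, since $w$ need not be bounded away from zero. Indeed, Banterle et al. (2015) show that delayed acceptance can fail to inherit geometric ergodicity.
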